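# A Short Proof of the Risk Expansions for Ridge Estimators of Covariance and Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kubokawa and Inoue (2012) expanded the risks of ridge estimators of normal covariance and precision matrices in high dimension. We give short proofs of their expansions under the quadratic loss. Their stochastic conditions on the ridge function are read as bounds in expectation, and an example shows that bounds in probability do not suffice. The difficult case is that of the precision matrix when the dimension $p$ and the degrees of freedom $n$ satisfy $p/n\to0$. We reduce it to Taylor's theorem in one real variable. This removes the Stein-Haff identity and the moment formulas for the inverted Wishart matrix, needs fewer conditions, and improves one remainder term. The argument also covers the Stein loss when $p/n\to0$. For that loss, the remainders originally stated for $p=O(n^\delta)$ are valid if $\delta\le2/3$ and fail if $\delta>2/3$.

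*Key words and phrases:* Asymptotic expansion, covariance matrix, high dimension, Klein's inequality, precision matrix, ridge estimator, Stein loss, Wishart distribution.

## 1 Introduction

Adding a positive definite matrix to the sample covariance matrix is a common way to stabilize it, and its inverse, when there are many variables. Ledoit and Wolf (2004) proposed a widely used estimator of this kind, and Kubokawa and Srivastava (2008) obtained exact dominance results for particular ridge functions. For dimension proportional to the sample size, Wang, Pan, Tong and Zhu (2015) and Stark and Dörnemann (2026) approximated the loss of ridge estimators by random matrix theory. General data-dependent ridge functions were treated by Kubokawa and Inoue (2012, 2014). We write KI for their 2012 paper, to which all theorem numbers and comparisons refer.

To describe their result, let $V=XX'$, where the $n$ columns of $X$ are independent $\mathcal N_p(0,\Sigma)$ vectors and $\Sigma>0$. The ridge estimators of $\Sigma$ and $\Sigma^{-1}$ are
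$$c(V+d\widehat\Lambda)\quad\text{and}\quad c(V+d\widehat\Lambda)^{-1},$$
where $c,d>0$ depend on $(n,p)$, and $\widehat\Lambda$ is a positive definite statistic estimating a symmetric matrix $\Lambda$. The main result of KI is that the ridge term changes the quadratic risk, to leading order, by an explicit positive multiple of
$$\frac dp\operatorname{tr}[(\Lambda\Sigma^{-1})^2]-2\operatorname{tr}[\Lambda\Sigma^{-1}].\tag{1.1}$$
Under trace conditions on $\Lambda\Sigma^{-1}$ and accuracy conditions on $\widehat\Lambda$, this is their Theorem 1 for $\Sigma$. It is their Theorem 2 for $\Sigma^{-1}$ when $p=O(n^\delta)$, $\delta<1$.

Nearly all the work lies in Theorem 2. KI split the risk into three terms and split one of these into five more. They evaluate the pieces using the Stein-Haff identity and exact inverted Wishart moments up to order four from Kubokawa, Hyodo and Srivastava (2011). They also state that the validity of the expansions is left aside. We know of no other derivation.

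Our proof writes the loss as the trace of a scalar function of one matrix. We apply the ordinary Taylor formula between each eigenvalue before the ridge is added and each eigenvalue after, and sum with the squared inner products of the eigenvectors as weights. A single remainder results. This way of summing is borrowed from the standard proof of Klein's inequality; see Carlen (2010). Higher-order expansions of trace functionals of sample covariance matrices, based on deeper operator theory, appear in Koltchinskii (2024). The only random matrix result we quote for the proof is the textbook tail bound for Gaussian singular values.

One point of interpretation is needed. KI state some conditions on $\widehat\Lambda$ with the symbol $O_p$, but use them as bounds on expectations, for instance in their (2.12)-(2.13). We adopt that reading throughout. Example 1 shows that their Theorems 1 and 2 are false under the literal one.

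Section 2 deals with the covariance matrix. Section 3 contains the main proof, and also treats the precision matrix for $p>n$. Section 4 turns to the Stein loss. Section 5 gives two examples on the limits of the statements, and Section 6 concludes. Two standard facts on the Wishart distribution are proved in the appendix.

## 2 Estimation of Covariance under Quadratic Loss

Put
$$W=\Sigma^{-1/2}V\Sigma^{-1/2},\qquad G=\Sigma^{-1/2}\widehat\Lambda\Sigma^{-1/2},\qquad \Gamma=\Sigma^{-1/2}\Lambda\Sigma^{-1/2},$$
$$D=G-\Gamma,\qquad S=W/n,\qquad y=p/n,\qquad t=d/n,\qquad m=n-p.$$
Thus $\operatorname{tr}\Gamma^k=\operatorname{tr}[(\Lambda\Sigma^{-1})^k]$. We write $\|A\|$ for the Frobenius norm, and $A\le B$ if $B-A$ is nonnegative definite. In that case $\operatorname{tr}[AQ]\le\operatorname{tr}[BQ]$ for all $Q\ge0$. Constants $C$, and those implicit in $O(\cdot)$, do not depend on $n$, $p$ or $d$. The following conditions will be used:

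(B1) $\operatorname{tr}\Gamma^2=O(p)$ and $E\|D\|^2=O(p/n)$.

(B2) $E\operatorname{tr}[\Gamma D]=O(p/n)$.

(B3) $\operatorname{tr}\Gamma^3=O(p)$.

Conditions (A2) and (A3) of KI's Theorem 1 imply (B1) and (B2). Conditions (A3) and (A4) of their Theorem 2 imply (B1) and (B3). Note that (B1) gives $\operatorname{tr}\Gamma=O(p)$.

Let $N=n+p+1$, and let $\Delta_1$ be the risk of $(V+d\widehat\Lambda)/N$ minus that of $V/N$ under the loss $\operatorname{tr}[(\widehat\Sigma\Sigma^{-1}-I)^2]$.

**Theorem 1** *Under* (B1) *and* (B2),
$$\Delta_1=\frac{pd}{(n+p)^2}\Big\{\frac dp\operatorname{tr}\Gamma^2-2\operatorname{tr}\Gamma\Big\}+O\Big(\frac{dp^{3/2}}{n^{1/2}(n+p)^{3/2}}\Big)+O\Big(\frac{d^2p}{n(n+p)^2}\Big).$$

This is KI's Theorem 1, with no restriction on the relative growth of $n$ and $p$. The proof condenses their computation into one identity and does without the risk formula of Konno (2009). No new idea is needed here.

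**Proof.** Since $N^2\Delta_1=E\|W-NI+dG\|^2-E\|W-NI\|^2$ and $EW=nI$,
$$N^2\Delta_1=d^2\operatorname{tr}\Gamma^2-2d(p+1)\operatorname{tr}\Gamma+2dE\operatorname{tr}[(W-NI)D]+d^2E\big[2\operatorname{tr}[\Gamma D]+\|D\|^2\big].$$
The last term is $O(d^2p/n)$. By Lemma 1, $E\|W-NI\|^2=np(p+1)+p(p+1)^2=O(p^2N)$, so the third term is $O(dp^{3/2}\sqrt{N/n})$ by the Cauchy-Schwarz inequality. Divide by $N^2$. Replacing $p+1$ by $p$ and $N$ by $n+p$ costs $O(dp/N^2+d^2p/N^3)$, which the stated remainders absorb. ■

## 3 Estimation of Precision under Quadratic Loss

The loss in this section is $\operatorname{tr}[(\widehat\Sigma^{-1}\Sigma-I)^2]$.

### 3.1 Case of $n>p$

Let $c_2=m(m-3)/(n-1)$, and let $\Delta_1^*$ be the risk of $c_2(V+d\widehat\Lambda)^{-1}$ minus that of $c_2V^{-1}$. Define
$$r=p\big(t^3+t^2\sqrt y+ty^2+t\sqrt{y/n}\big)=\frac{d^3p}{n^3}+\frac{d^2p^{3/2}}{n^{5/2}}+\frac{dp^3}{n^3}+\frac{dp^{3/2}}{n^2}.$$
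Since $1/n\le y$, we have $tp/n\le r$.

**Theorem 2** *Under* (B1), (B3) *and* $p/n\to0$,
$$\Delta_1^*=\frac{pd}{n^2}\Big\{\frac dp\operatorname{tr}\Gamma^2-2\operatorname{tr}\Gamma\Big\}+O(r).$$

When $p=O(n^\delta)$ with $\delta<1$,
$$r=O(d^3n^{-3+\delta})+O(d^2n^{-5/2+3\delta/2})+O(dn^{-3+3\delta})+O(dn^{-2+3\delta/2}).\tag{3.1}$$
KI's remainder is the same except that its third term is the larger $O(dn^{-5/2+5\delta/2})$. Hence Theorem 2 contains theirs. The two bias conditions in their (A3) are not needed.

The two losses being compared are $\operatorname{tr}f(S+tG)$ and $\operatorname{tr}f(S)$, where $f(x)=(a/x-1)^2$ and $a=c_2/n$. We use only the following properties of $f$, which may depend on $(n,p)$:

(F) $f\in C^5(0,\infty)$ and $f'(1)=O(y)$. For $x\ge1/2$, $|f^{(k)}(x)|\le C$ for $k=1,\dots,5$. For $x<1/2$, $|f'(x)|\le Cx^{-3}$.

**Proposition 1** *Under* (B1), (B3), (F) *and* $p/n\to0$,
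$$E[\operatorname{tr}f(S+tG)-\operatorname{tr}f(S)]=t\Big\{f'(1)+\frac y2f'''(1)\Big\}\operatorname{tr}\Gamma+\frac{t^2}2f''(1)\operatorname{tr}\Gamma^2+O(r).$$

**Proof.** Let $\lambda_j$ and $\mu_i$ be the ordered eigenvalues of $S$ and $S+tG$, with orthonormal eigenvectors $v_j$ and $u_i$. Put $\varepsilon=\max_j|\lambda_j-1|$ and $\ell=\min_j\lambda_j$. In the first two steps we suppose that the five derivatives of $f$ are bounded by $C$ on all of $(0,\infty)$.

*Step 1: the scalar expansion.* We have $|\lambda_j-1|\le\varepsilon$, and $\mu_i\ge1-\varepsilon$ because $G\ge0$. So every $\xi$ between $\lambda_j$ and $\mu_i$ satisfies $|\xi-1|\le\mu_i-1+2\varepsilon$. As $f''$ is bounded and Lipschitz, Taylor's theorem gives
$$\Big|f(\mu_i)-f(\lambda_j)-f'(\lambda_j)(\mu_i-\lambda_j)-\tfrac12f''(1)(\mu_i-\lambda_j)^2\Big|\le C\pi_i(\mu_i-\lambda_j)^2,\tag{3.2}$$
where $\pi_i=\min(1,\mu_i-1+2\varepsilon)$. The weights $w_{ij}=(u_i'v_j)^2$ have all row and column sums equal to one. From $(\mu_i-\lambda_j)u_i'v_j=t\,u_i'Gv_j$ we get
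$$\sum_iw_{ij}(\mu_i-\lambda_j)=t\,v_j'Gv_j,\qquad\sum_jw_{ij}(\mu_i-\lambda_j)^2=t^2u_i'G^2u_i.$$
Summing (3.2) with these weights, and writing $P=\sum_i\pi_iu_iu_i'$, we obtain
$$\operatorname{tr}f(S+tG)-\operatorname{tr}f(S)=t\operatorname{tr}[f'(S)G]+\frac{t^2}2f''(1)\|G\|^2+R,\qquad|R|\le Ct^2\operatorname{tr}[PG^2].\tag{3.3}$$

*Step 2: expectations of the three terms.* The law of $S$ is invariant under orthogonal conjugation, so $Ef'(S)=\theta I$ with $\theta=p^{-1}E\sum_jf'(\lambda_j)$. Expand $f'(\lambda_j)$ about $1$ through the cubic term, with error at most $C\varepsilon^4$. Lemmas 1 and 2 give
$$\theta=f'(1)+\frac y2f'''(1)+O(y^2+n^{-1}).$$
Also $|f'(x)|\le C(y+|x-1|)$, so $E\|f'(S)\|^2=O(py)$. By the Cauchy-Schwarz inequality, $E\operatorname{tr}[f'(S)D]=O(\sqrt p\,y)=O(p\sqrt{y/n})$. The first term of (3.3) therefore has mean $t\{f'(1)+yf'''(1)/2\}\operatorname{tr}\Gamma+O(r)$.

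By (B1), $E\|G\|^2=\operatorname{tr}\Gamma^2+O(\sqrt{py})$. The second term therefore has mean $t^2f''(1)\operatorname{tr}\Gamma^2/2+O(r)$.

For the third, the definition of $\pi_i$ gives $0\le P\le I$ and $P\le S+tG-I+2\varepsilon I\le3\varepsilon I+tG$. Since $G^2\le2\Gamma^2+2D^2$,
$$\tfrac12\operatorname{tr}[PG^2]\le\operatorname{tr}[(3\varepsilon I+tG)\Gamma^2]+\|D\|^2\le(3\varepsilon+t\|D\|)\operatorname{tr}\Gamma^2+t\operatorname{tr}\Gamma^3+\|D\|^2.$$
Both $E\varepsilon$ and $E\|D\|$ are $O(\sqrt y)$. Hence $E|R|=O(pt^2\sqrt y+pt^3)=O(r)$, which proves the proposition when the derivatives are bounded.

*Step 3: the singularity at zero.* For general $f$, let $g$ equal $f$ on $[1/2,\infty)$, and on $(0,1/2)$ let it be the fifth-degree Taylor polynomial of $f$ at $1/2$. Steps 1 and 2 apply to $g$. The difference $h=f-g$ satisfies $|h'(x)|\le Cx^{-3}\mathbf 1\{x<1/2\}$. Since $G\ge0$, we have $\mu_i\ge\lambda_i\ge\ell$, and $\sum_i(\mu_i-\lambda_i)=t\operatorname{tr}G$. So
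$$\Big|\sum_i\{h(\mu_i)-h(\lambda_i)\}\Big|\le C\ell^{-3}\mathbf 1\{\ell<1/2\}\,t\operatorname{tr}G.$$
Now $E(\operatorname{tr}G)^2\le pE\|G\|^2=O(p^2)$. By the Cauchy-Schwarz inequality and Lemma 2, the right side has mean $O(tp/n)=O(r)$. ■

**Proof of Theorem 2.** Take $f(x)=(a/x-1)^2$ with $a=c_2/n=1-2y+O(y^2+n^{-1})$. Then
$$f'(1)=2a(1-a)=4y+O(y^2+n^{-1}),$$
$$f''(1)=6a^2-4a=2+O(y),\qquad f'''(1)=12a-24a^2=-12+O(y).$$
Condition (F) holds, and Proposition 1 gives $\Delta_1^*=t^2\operatorname{tr}\Gamma^2-2ty\operatorname{tr}\Gamma+O(r)$. ■

### 3.2 Case of $p>n$

For singular $V$, KI give a first-order expansion in their Theorem 3. We include it for completeness. Let $\Lambda$ be nonsingular, and put $H=G^{-1}$ and $K=\Gamma^{-1}$. Their conditions (A6) and (3.11), read in expectation, are as follows:

(B4) $E\|H-K\|^2$, $E\operatorname{tr}[H-K]$ and $E\operatorname{tr}[K(H-K)]$ are $O(p/n)$, while $E\operatorname{tr}[WH^2]$ and $E\operatorname{tr}[WH^3]$ are $O(np)$.

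**Theorem 3** *Under* (B4) *and* $b=c/p=O(1)$, *the risk of* $c(V+p\widehat\Lambda)^{-1}$ *is*
$$p-2b\operatorname{tr}K+b^2\operatorname{tr}K^2+O(p/n)+O(n).$$

**Proof.** For $A\ge0$, the matrix $I-(I+A)^{-1}$ is nonnegative definite and is bounded above by both $I$ and $A$. Taking $A=H^{1/2}WH^{1/2}/p$ shows that $B=H-(G+W/p)^{-1}$ satisfies $0\le B\le H$ and $B\le HWH/p$. Thus
$$0\le\operatorname{tr}B\le\operatorname{tr}[WH^2]/p,\qquad0\le\operatorname{tr}B^2\le\operatorname{tr}[HB]\le\operatorname{tr}[WH^3]/p.$$
It follows that the risk $E\|bH-I-bB\|^2$ equals $E\|bH-I\|^2+O(n)$. Expanding the square about $H=K$ gives $E\|bH-I\|^2=\|bK-I\|^2+O(p/n)$. ■

## 4 Extensions to the Stein Loss

The Stein loss is $\operatorname{tr}A-\log|A|-p$, with $A=\widehat\Sigma\Sigma^{-1}$ for the covariance matrix and $A=\widehat\Sigma^{-1}\Sigma$ for the precision matrix. Let $\Delta_2$ be the risk of $(V+d\widehat\Lambda)/n$ minus that of $V/n$. Let $\Delta_2^*$ be the risk of $(m-1)(V+d\widehat\Lambda)^{-1}$ minus that of $(m-1)V^{-1}$.

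**Theorem 4** *Under* (B1), (B3) *and* $p/n\to0$, *each of* $\Delta_2$ *and* $\Delta_2^*$ *equals*
$$\frac{pd}{2n^2}\Big\{\frac dp\operatorname{tr}\Gamma^2-2\operatorname{tr}\Gamma\Big\}+O(r).$$

Theorems 4 and 5 of KI assert this for $0<\delta\le1$ with the third term of (3.1) omitted. For $\delta\le2/3$ that term is absorbed by the fourth, so their statements follow. For $\delta>2/3$ they are false, as Example 2 shows.

**Proof.** For $\Delta_2$, take $f(x)=x-\log x-1$. Its first three derivatives at $1$ are $0$, $1$ and $-2$. For $\Delta_2^*$, take $f(x)=a/x-\log(a/x)-1$ with $a=1-y-1/n$. The derivatives are then $1-a$, $2a-1$ and $2-6a$. In both cases (F) holds, $f''(1)=1+O(y)$, and $f'(1)+yf'''(1)/2=-y+O(y^2+n^{-1})$. Apply Proposition 1. ■

## 5 Examples on the Conditions and Remainders

**Example 1** We show that a bound in probability cannot replace the mean-square bound in (B1). Let $\Sigma=\Lambda=I$, $p=d=\lfloor\sqrt n\rfloor$ and $q=1/\log n$. Take $\widehat\Lambda=\gamma I$, where $\gamma$ is a function of the leading eigendirection of $V$ taking the values $1/2$, $1$, $3/2$ with probabilities $q/2$, $1-q$, $q/2$. Then $ED=0$ and $\Pr(D\ne0)\to0$, so KI's (A3) holds in its literal $O_p$ form.

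By orthogonal invariance, $\gamma$ is independent of the eigenvalues of $V$. The losses depend only on $\gamma$ and these eigenvalues. We may therefore apply Theorems 1 and 2 to each of the three constant ridge functions and average. Both $\Delta_1$ and $\Delta_1^*$ equal
$$\frac{p^3}{n^2}\big\{E[\gamma^2-2\gamma]+O(n^{-1/4})\big\}=\frac{p^3}{n^2}\Big\{-1+\frac1{4\log n}+O(n^{-1/4})\Big\}.$$
KI's expansions would give $(p^3/n^2)\{-1+O(n^{-1/4})\}$, which is incompatible with this. ■

**Example 2** We show that the term $dp^3/n^3$ is needed in Theorem 4. Let $\Sigma=\widehat\Lambda=\Lambda=I$, $d=1$ and $p=\lfloor n^\delta/\log n\rfloor$ with $2/3<\delta\le1$. Both functions in the proof of Theorem 4 satisfy $|f''(x)|\le C(1+x^{-3})$. By Taylor's theorem and Lemma 2, each risk difference is $n^{-1}E\operatorname{tr}f'(S)+O(p/n^2)$. For $m>3$ we have the classical formulas (von Rosen (1988))
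$$E\operatorname{tr}W^{-1}=\frac p{m-1},\qquad E\operatorname{tr}W^{-2}=\frac{p(n-1)}{m(m-1)(m-3)}.$$
They yield
$$\Delta_2=-\frac{y^2}{1-y}+O(p/n^2),\qquad\Delta_2^*=-\frac{y^2}{(1-y)^2}+O(p/n^2).$$
The leading term in Theorem 4 is $-y^2+O(p/n^2)$, so both errors have exact order $y^3\sim n^{-3+3\delta}/\log^3n$. This is of larger order than the remainder $O(n^{-2+3\delta/2})$ stated by KI. ■

## 6 Concluding Remarks

The expansion for the precision matrix with $p/n\to0$, and both expansions for the Stein loss, come from the single formula (3.3). The loss enters the leading term only through three derivatives at the point $1$.

This also suggests why (1.1) appears for every loss, although the proofs do not rely on the following observation. If the standard estimator is the best multiple of $V$ or $V^{-1}$, then $E\operatorname{tr}[Sf'(S)]=0$. Expanding $xf'(x)$ about $1$ turns this into $f'(1)+yf'''(1)/2\approx-yf''(1)$. The leading term in Proposition 1 is then $\tfrac12f''(1)\{t^2\operatorname{tr}\Gamma^2-2ty\operatorname{tr}\Gamma\}$, a multiple of (1.1).

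Proposition 1 depends on the eigenvalues of $S$ concentrating at $1$. It makes no claim when $p/n$ has a positive limit.

## A Appendix

Write $W=ZZ'$, where $Z=(z_1,\dots,z_n)$ is a $p\times n$ matrix of independent standard normal variables.

### A.1 Moments of low order

**Lemma 1** *For all $n$ and $p$, we have $ES=I$, $E\|S-I\|^2=p(p+1)/n$ and $E\operatorname{tr}[(S-I)^3]=O(p^3/n^2)$.*

**Proof.** The matrix $n(S-I)$ is the sum of the independent centered matrices $z_iz_i'-I$. In its square or cube, each mixed product has a factor that occurs only once, and so has mean zero. The eigenvalues of $z_1z_1'-I$ are $z_1'z_1-1$ and, with multiplicity $p-1$, the value $-1$. Hence for $k=2,3$,
$$E\operatorname{tr}[(S-I)^k]=n^{1-k}\big\{E(\chi_p^2-1)^k+(-1)^k(p-1)\big\}.$$
The expression in braces is $p(p+1)$ for $k=2$ and $O(p^3)$ for $k=3$. ■

### A.2 Extreme eigenvalues

We quote the following bound (Davidson and Szarek (2001), Theorem II.13; Vershynin (2012), Corollary 5.35). If $n\ge p$ and $u\ge0$, then with probability at least $1-2e^{-u^2/2}$, all $p$ singular values of $Z$ lie within $\sqrt p+u$ of $\sqrt n$. Equivalently, $\eta=\max_j|\sqrt{\lambda_j}-1|$ satisfies
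$$\Pr(\eta>\sqrt y+u/\sqrt n)\le2e^{-u^2/2}.\tag{A.1}$$
General negative moment bounds for the smallest eigenvalue are given by Sarkar, Khare and Srivastava (2026). A crude estimate is enough here.

**Lemma 2** *Let $\varepsilon=\max_j|\lambda_j-1|$ and $\ell=\min_j\lambda_j$ for the eigenvalues $\lambda_j$ of $S$. If $p/n\to0$, then $E\varepsilon^4=O(y^2)$ and $E[\ell^{-6}\mathbf 1\{\ell<1/2\}]=O(n^{-2})$.*

**Proof.** Integrating (A.1) and using $1/n\le y$ gives $E\eta^k=O(y^{k/2})$ for each fixed $k$. The first claim follows from $\varepsilon\le2\eta+\eta^2$.

If $\ell<1/2$, then $\eta>1/4$. Once $y\le1/64$, taking $u=\sqrt n/8$ in (A.1) gives $\Pr(\ell<1/2)\le2e^{-n/128}$. Next, $1/(W^{-1})_{ii}$ is the squared distance of the $i$-th row of $Z$ from the span of the other rows, so it has the $\chi^2_{m+1}$ distribution. Since $\ell^{-1}\le\operatorname{tr}S^{-1}$, Minkowski's inequality gives, for large $n$,
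$$E\ell^{-12}\le p^{12}E(n/\chi^2_{m+1})^{12}=p^{12}\prod_{k=1}^{12}\frac n{m+1-2k}=O(p^{12}).$$
By the Cauchy-Schwarz inequality, $E[\ell^{-6}\mathbf 1\{\ell<1/2\}]=O(p^6e^{-n/256})=O(n^{-2})$. ■
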